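\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\hd}{\widehat d}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{\bf Band-wise Transfer Learning for Kernel-based Regression:\\
The Minimax Rate for Every Kernel and Every Similarity Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
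\maketitle

\begin{abstract}
Transfer learning for kernel regression is usually done in two steps: the sources within distance $h$ of the target are pooled, and the pooled fit is corrected on the target sample. Wang, Wang, He and Feng derived the rate of this method and adapted to the best $h$. We show that, already with two sources, the best $h$ can miss the optimal rate by a power of the sample size. The optimal procedure pools a different set of sources in each dyadic band of the kernel spectrum. We determine the minimax risk up to constants for every bounded kernel, every number of sources and all sample sizes, when each source has its own distance and its own contrast smoothness. When these are known, an estimator based on kernel principal components attains the rate without knowing the covariate distribution, up to an additive $(\log N)/N$, where $N$ is the total sample size. When they are unknown, a second estimator attains it up to a nearly parametric remainder, with no separation condition. If the useful sources are at least as large as the target, this remainder is polylogarithmic in the number of sources.
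\end{abstract}

\section{Introduction}

Regression over a reproducing kernel Hilbert space (RKHS) is well understood when all data come from one population \citep{cdv}. Often the population of interest, the target, supplies few observations, while related populations, the sources, supply many. We consider posterior drift \citep{caiwei,caipu}: all populations share a covariate distribution, but their regression functions differ.

The reference result for this problem is due to \citet{wang}. Let the target have $n_0$ observations and smoothness $r\in[\frac12,1]$, and let the kernel have effective dimension $O(\lambda^{-\alpha})$. Let $\cA_h$ be the set of sources within RKHS distance $h$ of the target, and let $n_{\cA_h}$ be their total size. Their estimator $\cA_h$-TKRR pools these sources and then debiases on the target. By their Theorem 4.4, its squared error is at most of order
\begin{equation}\label{eq:U}
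U(h)=(n_0+n_{\cA_h})^{-\frac{2r}{2r+\alpha}}+h^{\frac{2\alpha}{1+\alpha}}n_0^{-\frac1{1+\alpha}} .
\end{equation}
With $m$ sources at unknown distances, their aggregated estimator SA-TKRR attains $\inf_hU(h)+\log m\log n_0/n_0$ (their Theorem 4.9).

Our goal is to find the optimal rate when the sources lie at different distances. It is not $\inf_hU(h)$. A contrast of RKHS norm $h$ has squared $\mathcal L_2$ mass at most $h^2\lambda$ on the eigenfunctions with eigenvalue below $\lambda$. Each source therefore becomes safe to use from some frequency onward, and this frequency differs from source to source. If $d_b$ is the number of eigenvalues in $(2^{-b-1},2^{-b}]$, we prove that the minimax risk is of order
\begin{equation}\label{eq:intro}
\sum_{b\ge0}\min\Big\{2^{-2rb},\ \inf_{h\ge0}\Big[\frac{d_b}{n_0+n_{\cA_h}}+h^22^{-b}\Big]\Big\}.
\end{equation}
The infimum over $h$ has moved inside the sum over frequencies.

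\subsection{Our contributions}

\begin{itemize}
\item \textit{Methodology.} We propose band-wise pooling (BP), which estimates each spectral band of the target function from its own pool of sources. Its adaptive version (ABP) lets the sources reduce the exponentially many pools to a list of about $m$ candidates, and only then consults the target.

\item \textit{The minimax rate.} Theorems \ref{thm:up} and \ref{thm:low} establish \eqref{eq:intro}, in a more general form that gives each contrast its own smoothness. The constants do not depend on the kernel, the covariate distribution, the number of sources or the sample sizes. We need no eigenvalue decay, no bound on the eigenfunctions, no smoothness of the pooled function beyond membership in the RKHS, and no restriction $r\le1$.

\item \textit{A polynomial improvement.} Our bound is never of larger order than $\inf_hU(h)$ (Corollary \ref{cor:poly}). In an example with two sources it is $n_0^{-14/15}$, whereas $\inf_hU(h)\asymp n_0^{-4/5}$. A better analysis of $\cA_h$-TKRR cannot close this gap, because every estimator built on a single pool has worst-case risk at least of order $n_0^{-4/5}$ there (Proposition \ref{prop:gap}).

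\item \textit{Adaptation.} Theorem \ref{thm:adapt} attains the new rate, up to a remainder, without knowledge of distances or smoothness. The bound is non-asymptotic and uniform, and the responses of useless sources may have any distribution. For bounded $m$, or for sufficiently large sources, the remainder has the same order as that of SA-TKRR.
\end{itemize}

\subsection{Related works}

Pooling followed by debiasing was developed for sparse linear and generalized linear models \citep{li,tian}. In nonparametric regression, \citet{caipu} treat H\"older classes. \citet{lin24,lin25} obtain adaptive rates for kernel methods with one source and a smoother offset, and the later paper avoids saturation. \citet{shab} study two-step ridge regression with one source and prove optimal scaling laws under covariate shift.

For a $d$-dimensional parameter, \citet{bfm} give the minimax rate for one similarity level. \citet[Theorem 2]{cm} give it for source-specific levels $h_k$, in the form $\min_A\{d/N_A+\max_{k\in A}h_k^2\}$, where $N_A$ is the pooled sample size. Each summand of our rate is a truncated copy of their expression. In their problem, similarity and loss are measured in the same norm, so one pool is optimal. Here the norms differ, and all bands share each source's similarity budget. \citet{hk} and \citet{cm} also show that adaptation to unknown similarity has a price; Proposition \ref{prop:price} is a simple instance of this.

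Several of our tools are borrowed. Using different data at different resolutions is the principle of multilevel approximation \citep{haji}, and feature-wise transfer appears in sparse regression \citep{he}. Our treatment of empirical eigenspaces uses standard arguments for spectral and Nystr\"om methods \citep{bm,rudi}. Building a short list from untrusted data and choosing from it with trusted data is the semi-verified paradigm of \citet{csv}. The halving step in our analysis is a form of Maurey's empirical method \citep{pisier}.

\subsection{Paper organization}

Section \ref{sec:pre} sets up the problem and Section \ref{sec:alg} describes the estimators. Section \ref{sec:theory} states and discusses the guarantees, and Section \ref{sec:con} concludes. All proofs are in the Supplemental Material that follows the main text.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

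Let $\rho$ be the covariate distribution on $\mathcal X$, with $\mathcal L_2$ inner product $\langle\cdot,\cdot\rangle_\rho$ and norm $\|\cdot\|_\rho$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $[k]=\{1,\dots,k\}$ with $[0]=\emptyset$, and $\|X\|_p=(E|X|^p)^{1/p}$ for a random variable $X$. The map $\clip$ truncates a function to $[-1,1]$. Ties are broken by a fixed rule.

\subsection{Reproducing kernel}

Let $K$ be a measurable kernel with separable RKHS $\cH_K$, scaled so that $\sup_xK(x,x)\le1$. Then $\|g\|_\infty\le\|g\|_K$. With $K_x=K(x,\cdot)$, the operator $L_K=\int K_x\otimes K_x\,d\rho$ on $\cH_K$ satisfies $\langle L_Kg,g'\rangle_K=\langle g,g'\rangle_\rho$. Its positive eigenvalues are $1\ge\mu_1\ge\mu_2\ge\cdots$, with eigenfunctions $\varphi_j$ orthonormal in $\mathcal L_2(\rho)$. For integers $b\ge0$ put
\[
\lambda_b=2^{-b},\qquad d_b=|\{j:\lambda_{b+1}<\mu_j\le\lambda_b\}| ,
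\]
and call this set of indices \emph{band $b$}. For $s\ge\frac12$ define the ball
\[
\cB_s(h)=\{L_K^{s-1/2}u:\|u\|_K\le h\}.
\]
Thus $\cB_{1/2}(h)$ is the RKHS ball. Every $g\in\cB_s(h)$ has $\|g\|_K\le h$ and
\begin{equation}\label{eq:ball}
\sum_j\mu_j^{-2s}\langle g,\varphi_j\rangle_\rho^2\le h^2 .
\end{equation}
Conversely, a finite combination of the $\varphi_j$ that satisfies \eqref{eq:ball} lies in $\cB_s(h)$.

\subsection{Multi-source, target model and similarity profile}

We observe $m+1\ge2$ independent samples. Sample $k$ consists of $n_k$ i.i.d.\ pairs $(x,y)$ with $x\sim\rho$ and $y=f^{(k)}(x)+\epsilon$. Sample $0$ is the target, and $\delta^{(k)}=f^{(0)}-f^{(k)}$ is the $k$th contrast.

A \emph{similarity profile} assigns to source $k$ a radius $h_k$ and a smoothness $s_k$, meaning that $\delta^{(k)}\in\cB_{s_k}(h_k)$. The value $h_k=\infty$ means that nothing is assumed about the law of $y$ given $x$ in that source. The similarity condition of \citet{wang} is the case $s_k=\frac12$, with $h_k=h$ on $\cA_h$ and $h_k=\infty$ elsewhere.

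For a pool $A\subseteq[m]$ let
\[
n_A=\sum_{k\in A}n_k,\qquad N_A=n_0+n_A,\qquad \beta_b(A)=\max_{k\in A}h_k^2\lambda_b^{2s_k},
\]
with $\beta_b(\emptyset)=0$ and $N=N_{[m]}$. For a target of smoothness $r$, our rate is
\begin{equation}\label{eq:Psi}
\Psi=\sum_{b\ge0}\psi_b(d_b),\qquad
\psi_b(d)=\min\Big\{\lambda_b^{2r},\ \min_{A\subseteq[m]}\Big[\frac d{N_A}+\beta_b(A)\Big]\Big\}.
\end{equation}
The inner minimum is found by sorting the numbers $h_k^2\lambda_b^{2s_k}$. When all $s_k=\frac12$, it reduces to that in \eqref{eq:intro}, with $\cA_h=\{k:h_k\le h\}$.

\section{Band-wise Transfer Learning for Kernel Regression}\label{sec:alg}

Both estimators first learn the bands from the covariates. Assume $n_k\ge5$ for all $k$. From sample $k$ take five disjoint folds of size $n_k'=\lfloor n_k/5\rfloor\ge n_k/9$, and let $M=\sum_{k=0}^mn_k'$. For $i=1,2$, let $T_i$ be the average of $K_x\otimes K_x$ over the $M$ covariates in fold $i$ of all samples. Write $\langle g,g'\rangle_{(i)}=\langle T_ig,g'\rangle_K$ for the corresponding empirical inner product. Fix a floor
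\[
\tau\ge\tau_0:=64\log(eM)/M,\qquad\text{and let}\qquad B_*=\min\{b\ge0:\lambda_b<8\tau\}.
\]

For $b\le B_*$, let $V_b$ be the span of the eigenfunctions of $T_1$ with eigenvalue greater than $\lambda_b$, so that $V_0=\{0\}$. If $\|\cdot\|_{(2)}$ is not a norm on $V_{B_*}$, both estimators return $0$. Otherwise, for $b<B_*$, let $W_b$ be the orthogonal complement of $V_b$ in $V_{b+1}$ with respect to $\langle\cdot,\cdot\rangle_{(2)}$. Put $\hd_b=\dim V_{b+1}-\dim V_b$, and let $\Phi_b:\mathcal X\to\mathbb R^{\hd_b}$ list a $\langle\cdot,\cdot\rangle_{(2)}$-orthonormal basis of $W_b$. This requires one kernel principal component analysis and one Gram--Schmidt pass.

Finally, let $Y_{b,k}$ be the average of $y\Phi_b(x)$ over fold 3 of sample $k$, and define the pooled coefficient vectors
\[
\bar Y_{b,A}=\frac{\sum_{k\in\{0\}\cup A}n_k'Y_{b,k}}{\sum_{k\in\{0\}\cup A}n_k'} .
\]

\subsection{Transfer learning with a known similarity profile}

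\begin{algo}[BP]\label{alg:bp}
The input is the data, $r$, $(h_k,s_k)_{k\le m}$ and $\tau$.
\begin{enumerate}
\item \emph{Pooling step.} For each $b<B_*$, choose $A_b$ to minimize $\hd_b/N_A+\beta_b(A)$.
\item \emph{Truncation step.} Let $B$ be the first $b<B_*$ at which this minimum exceeds $\lambda_b^{2r}$. If there is none, let $B=B_*$.
\item Return $\widehat f=\clip\big(\sum_{b<B}\bar Y_{b,A_b}^\top\Phi_b\big)$.
\end{enumerate}
\end{algo}

There is no debiasing step, since a source is left out of any band where its bias would matter.

\subsection{Transfer learning with an unknown similarity profile}

The usual bound for selecting among all $2^m$ pools on the target sample has a remainder of order $m/n_0$ per band. To reduce it, we let groups of sources, called \emph{juries}, shorten the list first. Each jury keeps one candidate. The juries shrink from round to round, so there are fewer of them and fewer candidates survive. A bad jury cannot eliminate the choice of a good one.

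Let $R=1+\lfloor\log_2m\rfloor$ be the number of rounds. Call source $k$ \emph{eligible} if $n_k\ge5R$. From fold 4 of each eligible source take $R$ disjoint pieces of size $\lfloor n_k/(5R)\rfloor\ge n_k/(10R)$, indexed by $\ell=0,\dots,R-1$. Let $Z_{b,k}^{(\ell)}$ be the average of $y\Phi_b(x)$ over piece $\ell$. Let $Z_{b,0}$ be the same average over all of the target's fold 4.

\begin{algo}[ABP]\label{alg:abp}
The input is the data. Set $\tau=\tau_0$ and $\bar B=\min\{B_*,\lceil\log_2n_0\rceil\}$. Run steps 1 and 2 for each $b<\bar B$.
\begin{enumerate}
\item \emph{Jury step.} Start with $\cS_R=\emptyset$. For $\ell=R-1,\dots,0$, put
\[
\cC_\ell=\cS_{\ell+1}\cup\{\bar Y_{b,A}:2^\ell\le|A|<2^{\ell+1}\}.
\]
For each tuple $(k_1,\dots,k_{2^\ell})$ of eligible sources, repetitions allowed, select the point of $\cC_\ell$ nearest to $2^{-\ell}\sum_iZ^{(\ell)}_{b,k_i}$. Let $\cS_\ell$ be the set of selected points.
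\item \emph{Target step.} Let $\widehat\theta_b$ be the point of $\cS_0\cup\{0,\bar Y_{b,\emptyset}\}$ nearest to $Z_{b,0}$.
\item \emph{Truncation step.} Among the functions $g_B=\clip(\sum_{b<B}\widehat\theta_b^\top\Phi_b)$, $0\le B\le\bar B$, return the one with the smallest squared error on the target's fold 5. Call it $\widehat f_a$.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem:lin}
BP runs in polynomial time. ABP is polynomial in $N$, but it enumerates $m^{O(m)}$ juries. A fully polynomial variant, $\widehat f_{\rm lin}$, replaces steps 1 and 2 by taking $\widehat\theta_b$ to be the orthogonal projection of $Z_{b,0}$ onto the span of $Y_{b,0},\dots,Y_{b,m}$.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

We use two assumptions.

\begin{assumption}\label{a:noise}
In the target and in each source with $h_k<\infty$, $E[\epsilon\mid x]=0$ and $E[|\epsilon|^q\mid x]\le\frac12q!\,\sigma^q$ for all integers $q\ge2$, where $\sigma>0$.
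\end{assumption}

\begin{assumption}\label{a:smooth}
We have $f^{(0)}\in\cB_r(1)$, and $\delta^{(k)}\in\cB_{s_k}(h_k)$ whenever $h_k<\infty$. Here $r,s_k\in[\frac12,\bar s]$ and $h_k\in[0,H]\cup\{\infty\}$, for some $\bar s<\infty$ and $1\le H<\infty$.
\end{assumption}

Assumption \ref{a:noise} is the usual Bernstein condition, and it includes $N(0,\sigma^2)$ noise. The unit radius in Assumption \ref{a:smooth} is obtained by dividing the responses by a known bound. The cap $H$ is no restriction when $s_k=\frac12$: replacing a radius $h_k>1$ by $\infty$ then enlarges the model and leaves $\Psi$ unchanged, and our lower bound does not use the cap.

For given $K$, $\rho$, $r$, sample sizes and profile, let $\cP$ be the set of laws that satisfy both assumptions. Unless stated otherwise, $c$ and $C$ are positive constants that depend \emph{only on $\sigma$, $\bar s$ and $H$}, and may change from line to line.

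\subsection{Optimal convergence rates for BP}

\begin{theorem}[\textbf{Upper bound of BP}]\label{thm:up}
Let $n_k\ge5$ for all $k$ and $\tau\ge\tau_0$. For every law in $\cP$,
\[
E\|\widehat f-f^{(0)}\|_\rho^2\le C(\Psi+\tau).
\]
Moreover, for every $\eta\in(0,1)$, with probability at least $1-\eta-3e^{-M\tau/64}$,
\[
\|\widehat f-f^{(0)}\|_\rho^2\le C\big(\Psi\log^2(e/\eta)+\tau\big).
\]
\end{theorem}

\begin{theorem}[\textbf{Minimax rate}]\label{thm:low}
For every $K$, $\rho$, $m$, all sample sizes $n_k\ge1$ and every profile,
\[
c\,\Psi\le\inf_{\widetilde f}\sup_{\cP}E\|\widetilde f-f^{(0)}\|_\rho^2\le C\,\Psi .
\]
The lower bound still holds if the noise is Gaussian and every $f^{(k)}$ is required to lie in $\cB_r(1)$.
\end{theorem}

In Theorem \ref{thm:low} the distribution $\rho$ is fixed, so the estimator may use it. Theorem \ref{thm:up} shows that not knowing $\rho$ costs at most $\tau_0\asymp(\log N)/N$. Since $\Psi\ge\min\{J/N,\mu_J^{2r}\}$ for every $J$, this cost is $O(\Psi)$ for any kernel whose eigenvalues decay at most exponentially.

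To compare with \eqref{eq:U}, let $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$ and
\[
\varrho(n,h)=\min\Big\{h^2,\ h^{\frac{2\alpha}{1+\alpha}}n^{-\frac1{1+\alpha}},\ n^{-\frac{2r}{2r+\alpha}}\Big\}.
\]

\begin{corollary}[\textbf{Polynomial decay}]\label{cor:poly}
Let all $s_k=\frac12$, order the sources so that $h_1\le\dots\le h_m$, and set $h_{m+1}=\infty$. Let $\alpha\in(0,1]$. The following hold with constants depending only on $\alpha$, $Q$ and $r$.
\begin{enumerate}
\item[(i)] If $\mathcal N(\lambda)\le Q\lambda^{-\alpha}$ for all $\lambda>0$, then
\[
\Psi+\tau_0\lesssim\sum_{k=0}^m\varrho(N_{[k]},h_{k+1}),
\qquad
\Psi+\tau_0\lesssim\inf_{h\ge0}\big\{\varrho(N_{\cA_h},\infty)+\varrho(n_0,h)\big\}\le\inf_{h\ge0}U(h).
\]
\item[(ii)] If $\mu_j\ge Q^{-1}j^{-1/\alpha}$ for all $j$, then $\Psi\gtrsim\max_{0\le k\le m}\varrho(N_{[k]},h_{k+1})$.
\end{enumerate}
\end{corollary}

So for $\mu_j\asymp j^{-1/\alpha}$ with $\alpha<1$ and bounded $m$, the minimax rate is $\max_k\varrho(N_{[k]},h_{k+1})$. The bias of source $k+1$ is paid for at the sample size of the target \emph{together with all closer sources}. In \eqref{eq:U} it is paid for at sample size $n_0$.

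The corollary also sharpens the case of a single level $h$. The second term of \eqref{eq:U} equals $\varrho(n_0,h)$, for $h>0$, only when $n_0^{-1/2}\le h\le n_0^{-(2r-1)/(4r+2\alpha)}$. Over a ball of fixed radius, the lower bound in Theorem 4.5 of \citet{wang} should therefore be read within this window. Outside it, that term is replaced by $h^2$ or by the target-only rate.

Call an estimator \emph{single-pool} if, for some fixed $A\subseteq[m]$, it depends only on the target sample and on the unordered union of the samples in $A$. This covers $\cA_h$-TKRR for every $h$ and all regularization parameters.

\begin{proposition}[\textbf{One pool is not enough}]\label{prop:gap}
Let $K(x,x')=\min(x,x')$ with $\rho$ uniform on $[0,1]$, so that $\alpha=\frac12$. Take $m=2$, $r=s_1=s_2=\frac12$, and
\[
n_0=n,\quad n_1=\lceil n^{6/5}\rceil,\quad n_2=n^2,\qquad h_1=n^{-2/5},\quad h_2=n^{-1/5}.
\]
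Then $\Psi\asymp n^{-14/15}$ and $\inf_hU(h)\asymp n^{-4/5}$. For all large $n$, every single-pool estimator has worst-case risk at least $c\,n^{-4/5}$ over $\cP$.
\end{proposition}

\subsection{Convergence rates for ABP}

Define $\psi_b^+$ and $\Psi^+=\sum_b\psi_b^+(d_b)$ by charging each pooled source $R^4$ extra dimensions:
\[
\psi_b^+(d)=\min\Big\{\lambda_b^{2r},\ \min_{A\subseteq[m]}\Big[\frac{d+|A|R^4}{N_A}+\beta_b(A)\Big]\Big\}.
\]
Let $n_{\min}=\min\{n_k:k\ge1,\ h_k<\infty\}$, with $\min\emptyset=\infty$. Recall that $R\asymp\log(2m)$.

\begin{theorem}[\textbf{Upper bound of ABP}]\label{thm:adapt}
Let $n_k\ge5$ for all $k$. Simultaneously for every $r$, every profile and every law in the corresponding class $\cP$,
\begin{align}
E\|\widehat f_a-f^{(0)}\|_\rho^2&\le C\Big(\Psi^++\frac{R\log n_0}{n_0}\Big)\label{eq:ad1}\\
&\le C\Big(\Psi+\frac{R\log n_0}{n_0}+R^4\log n_0\cdot\min\Big\{\frac m{n_0},\frac1{n_{\min}}\Big\}\Big).\label{eq:ad2}
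\end{align}
The polynomial-time variant satisfies $E\|\widehat f_{\rm lin}-f^{(0)}\|_\rho^2\le C(\Psi+m\log n_0/n_0)$.
\end{theorem}

If $m$ is bounded, or if $n_{\min}\ge R^3n_0$, the remainder in \eqref{eq:ad2} is of order $\log(2m)\log n_0/n_0$. This is the remainder of SA-TKRR, while the leading term improves from $\inf_hU(h)$ to $\Psi$. If only $n_{\min}\ge n_0$, the remainder is at most of order $\log^4(2m)\log n_0/n_0$, for any $m$. In the example of Proposition \ref{prop:gap}, both adaptive estimators attain $n^{-14/15}$.

The guarantee for SA-TKRR relies on ranking the distances consistently. Theorem \ref{thm:adapt} involves no ranking, so the distances may be arbitrarily close to each other and may vary with the sample sizes. Some remainder is unavoidable.

\begin{proposition}[\textbf{Price of adaptation}]\label{prop:price}
Let $m\ge2$ and $d=\lfloor\log_2m\rfloor$, and suppose that $d/n_0\le\mu_d^{2r}$. Let $\cP^{(k)}$ be the class with $h_k=0$ and all other radii infinite. Then, for any source sizes,
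\[
\inf_{\widetilde f}\max_{k\le m}\sup_{\cP^{(k)}}E\|\widetilde f-f^{(0)}\|_\rho^2\ge c\,\frac{\log m}{n_0}.
\]
\end{proposition}

For each of these classes, $\Psi\to0$ as the source sizes grow. Hence the term $R\log n_0/n_0$ can be improved by at most the factor $\log n_0$.

\section{Conclusion}\label{sec:con}

In kernel regression under posterior drift, whether a source is transferable depends on the frequency. Choosing the pool band by band gives the minimax rate for every kernel and every similarity profile, and this can be polynomially faster than any single pool. Three questions about adaptation remain open here. We have not shown that the factor $\log n_0$ is necessary, nor that the charge $|A|R^4$ is necessary. We also do not know whether a remainder polylogarithmic in $m$ is attainable in time polynomial in $m$.

\section*{Supplemental Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

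\section{Quoted results}

\paragraph{Bernstein's inequality in Hilbert space \citep{ps,yur}.}
Let $\xi_i$ be independent centered random elements of a separable Hilbert space with $\sum_iE\|\xi_i\|^q\le\frac12q!\,v^2a^{q-2}$ for all integers $q\ge2$. Then
\begin{equation}\label{eq:bern}
P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v^2+at)}\Big).
\end{equation}
Integrating the tail gives, for $p\ge1$,
\begin{equation}\label{eq:mom}
\Big\|\,\big\|\textstyle\sum_i\xi_i\big\|^2\Big\|_p\le C(pv^2+p^2a^2).
\end{equation}
For \eqref{eq:mom} it suffices to check the moment condition before centering, since centering at most doubles $v$ and $a$.

\paragraph{Dimension-free matrix Bernstein inequality \citep{hkz}.}
Let $X_1,\dots,X_M$ be i.i.d.\ centered symmetric matrices with $\lambda_{\max}(X_1)\le a$, $\|EX_1^2\|\le v$ and $\operatorname{Tr}EX_1^2\le vD$. Then for $t>0$,
\begin{equation}\label{eq:hkz}
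P\Big(\lambda_{\max}\Big(\frac1M\sum_iX_i\Big)>\sqrt{\frac{2vt}M}+\frac{at}{3M}\Big)\le\frac{Dt}{e^t-t-1}.
\end{equation}
The right side is at most $De^{-t/2}$ for $t\ge4$. The inequality extends to Hilbert--Schmidt operators by passing to increasing finite-dimensional compressions, which preserve the hypotheses because $(PXP)^2\preceq PX^2P$.

\paragraph{Assouad's lemma \citep[Section 2.7]{tsy}.}
Let the target be $\sum_ja_j\omega_j\varphi_j$, a finite sum with signs $\omega_j$ that index the law of the data. Suppose that for each $j\in J$, flipping $\omega_j$ changes this law by at most $\vartheta$ in total variation. Then every estimator has risk, averaged over the signs, at least
\begin{equation}\label{eq:assouad}
\frac{1-\vartheta}2\sum_{j\in J}a_j^2 .
\end{equation}
With $N(0,\sigma^2)$ noise, flipping a coefficient $\pm a$ in $n$ observations has Kullback--Leibler divergence $2na^2/\sigma^2$. If this is at most $\frac12$, Pinsker's inequality gives $\vartheta\le\frac12$.

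\section{Proof of Theorem \ref{thm:low}}

Write $\psi_b=\psi_b(d_b)$.

\paragraph{Upper bound.}
If the inner minimum in \eqref{eq:Psi} exceeds $\lambda_b^{2r}$, estimate band $b$ by zero. By \eqref{eq:ball}, this costs at most $\lambda_b^{2r}=\psi_b$. Otherwise take a minimizing pool $A$, and estimate each coefficient in the band by the mean of $y\varphi_j(x)$ over the samples in $\{0\}\cup A$. Since $E[y^2\mid x]\le C$, the total variance is at most $Cd_b/N_A$. By \eqref{eq:ball} and convexity, the squared bias is at most $\beta_b(A)$. A nonempty band of this second kind has $\lambda_b\ge1/N$, so the estimator is a finite sum. Parseval's identity gives risk at most $C\Psi$.

\paragraph{Lower bound.}
We perturb many bands at once, and choose them so that their demands on each radius form a geometric series.

Note that $\psi_b>0$ exactly when $d_b\ge1$; if there is no such band, there is nothing to prove. Let $b_1$ be the first such band. Let $b_{i+1}$ be the first $b>b_i$ with $\psi_b/\lambda_b\ge2\psi_{b_i}/\lambda_{b_i}$. Since $\psi_b/\lambda_b\le1$, this produces a finite set $\cJ$. From $b_i$ up to the next selected band, or for all $b\ge b_i$ if there is none, we have $\psi_b\le2\lambda_b\psi_{b_i}/\lambda_{b_i}$. Summing gives
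\begin{equation}\label{eq:rec1}
\Psi\le4\sum_{b\in\cJ}\psi_b .
\end{equation}
For every $s\ge\frac12$, the ratio $\psi_b/\lambda_b^{2s}$ at least doubles at each step along $\cJ$. Hence
\begin{equation}\label{eq:rec2}
\sum_{b\in\cJ'}\psi_b\lambda_b^{-2s}\le2\max_{b\in\cJ'}\psi_b\lambda_b^{-2s}\qquad\text{for every nonempty }\cJ'\subseteq\cJ .
\end{equation}

Let $c_0=\min\{4^{-\bar s-1},\sigma^2/8\}$. For $b\in\cJ$ and signs $\omega_j$, put
\[
g_b=\sqrt{c_0\psi_b/d_b}\sum_{j\in\text{band }b}\omega_j\varphi_j,\qquad
G_b=\{k\in[m]:h_k^2\lambda_b^{2s_k}\le\psi_b/2\}.
\]
Take $N(0,\sigma^2)$ noise and
\[
f^{(0)}=\sum_{b\in\cJ}g_b,\qquad f^{(k)}=\sum_{b\in\cJ:\,k\in G_b}g_b .
\]

The function $g_b$ contributes at most $c_04^{s}\psi_b\lambda_b^{-2s}$ to the left side of \eqref{eq:ball}. Since $\psi_b\le\lambda_b^{2r}$, \eqref{eq:rec2} shows that $f^{(0)}$ and all $f^{(k)}$ lie in $\cB_r(1)$. The contrast $\delta^{(k)}$ is the sum of the $g_b$ with $\psi_b\lambda_b^{-2s_k}<2h_k^2$. By \eqref{eq:rec2}, its sum in \eqref{eq:ball} is at most $4^{\bar s+1}c_0h_k^2\le h_k^2$. So all these laws belong to $\cP$.

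Using the pool $G_b$ in \eqref{eq:Psi} gives $\psi_b\le d_b/N_{G_b}+\psi_b/2$, that is, $N_{G_b}\psi_b/d_b\le2$. A sign in band $b$ affects only the samples in $\{0\}\cup G_b$. Flipping it therefore has divergence at most $4c_0/\sigma^2\le\frac12$. By \eqref{eq:assouad} and \eqref{eq:rec1}, the minimax risk is at least $\frac{c_0}4\sum_{b\in\cJ}\psi_b\ge c_0\Psi/16$. \qed

\section{Properties of the empirical bands}

If $B_*=0$, all our estimators are $0$ and have squared error at most $1<8\tau$. We may thus assume $B_*\ge1$, so that $\lambda_b\ge4\tau$ for all $b\le B_*$.

Put $\|g\|_{[b]}^2=\|g\|_\rho^2+\lambda_b\|g\|_K^2$. For $i=1,2$, consider the property
\begin{equation}\label{eq:event}
|\langle g,g'\rangle_{(i)}-\langle g,g'\rangle_\rho|\le\tfrac12\sqrt{\tau/\lambda_b}\;\|g\|_{[b]}\|g'\|_{[b]}
\qquad\text{for all }g,g'\in\cH_K,\ b\le B_* .
\end{equation}
Let $\Omega_1$ be the event that \eqref{eq:event} holds for $i=1$ and that $\|T_1-L_K\|_{\rm HS}\le\sqrt\tau$. It depends on fold 1 only. Let $\Omega$ be the event that $\Omega_1$ occurs and \eqref{eq:event} also holds for $i=2$.

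\begin{lemma}\label{lem:event}
$P(\Omega^c)\le3e^{-M\tau/64}\le\tau$.
\end{lemma}

\begin{proof}
Let $z=(L_K+\lambda_bI)^{-1/2}K_x$, so that $\|z\|_K^2\le1/\lambda_b$ and $E\,z\otimes z\preceq I$. The operators $X=\pm(z\otimes z-E\,z\otimes z)$ satisfy $EX^2\preceq\lambda_b^{-1}E\,z\otimes z$. So \eqref{eq:hkz} applies with $a=v=D=1/\lambda_b$. Take $t=M\tau/16\ge4\log(eM)$. The threshold in \eqref{eq:hkz} is then
\[
\sqrt{\tau/(8\lambda_b)}+\tau/(48\lambda_b)\le\tfrac12\sqrt{\tau/\lambda_b}.
\]
Since $\sum_{b\le B_*}1/\lambda_b\le1/(2\tau)$, a union bound over folds, signs and bands shows that \eqref{eq:event} fails with probability at most $2\tau^{-1}e^{-t/2}\le Me^{-t/2}\le e^{-t/4}$.

For the Hilbert--Schmidt bound, apply \eqref{eq:bern} with $v^2=a=1/M$. The failure probability is at most $2e^{-M\tau/4}$. Finally, $3e^{-M\tau/64}\le3/(eM)\le\tau$.
\end{proof}

Let $\Pi_b$ be the $\cH_K$-orthogonal projection onto $V_b$, and let $V_b^\perp$ be the orthogonal complement in $\cH_K$. Put
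\[
\varepsilon_b=\lambda_b\big(\tau+\sqrt\tau\,1\{\lambda_b<\sqrt\tau\}\big),\qquad\text{so that}\qquad\sum_{b\ge0}\varepsilon_b\le4\tau .
\]

\begin{lemma}\label{lem:geo}
Let $b\le B_*$.
\begin{enumerate}
\item[(a)] Let $g\in V_b$ and $v\in V_b^\perp$. On $\Omega_1$, $\lambda_b\|g\|_K^2\le\frac53\|g\|_\rho^2$ and $\|v\|_\rho^2\le\frac53\lambda_b\|v\|_K^2$. On $\Omega$, also $\|g\|_\rho^2\le3\|g\|_{(2)}^2$ and $\|v\|_{(2)}^2\le\frac73\lambda_b\|v\|_K^2$.
\item[(b)] On $\Omega_1$, $\widehat\Psi:=\sum_{b<B_*}\psi_b(\hd_b)\le C\Psi$ and $\widehat\Psi^+:=\sum_{b<B_*}\psi_b^+(\hd_b)\le C\Psi^+$.
\item[(c)] On $\Omega$, if $g\in\cB_s(h)$ with $s\in[\frac12,\bar s]$, then
\[
\|g-\Pi_bg\|_\rho^2+\|g-\Pi_bg\|_{(2)}^2\le Ch^2(\lambda_b^{2s}+\varepsilon_b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The coefficient in \eqref{eq:event} is at most $\frac14$. By the definition of $V_b$,
\[
\lambda_b\|g\|_K^2\le\|g\|_{(1)}^2\le\tfrac54\|g\|_\rho^2+\tfrac14\lambda_b\|g\|_K^2,\qquad
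\tfrac34\|v\|_\rho^2-\tfrac14\lambda_b\|v\|_K^2\le\|v\|_{(1)}^2\le\lambda_b\|v\|_K^2 .
\]
This gives the first two claims. Substituting them in \eqref{eq:event} with $i=2$ gives the other two.

(b) Let $b<B_*$ and $\dim V_b<j\le\dim V_{b+1}$. By (a) and the min--max principle, $\frac35\lambda_{b+1}\le\mu_j\le\frac53\lambda_b$. Hence $\hd_b\le d_{b-1}+d_b+d_{b+1}$, where $d_{-1}=0$. The function $\psi_b$ is nondecreasing and concave with $\psi_b(0)=0$, so it is subadditive. Also $\psi_{b+1}\le\psi_b\le4^{\bar s}\psi_{b+1}$ pointwise. Therefore $\widehat\Psi\le(2+4^{\bar s})\Psi$. The functions $\psi_b^+$ have the same properties.

(c) Put $t=s-\frac12$. Then $\|g-\Pi_bg\|_K\le h\sup_w\|L_K^tw\|_K$, where $w$ ranges over the unit vectors of $V_b^\perp$. There are three cases.
\begin{itemize}
\item If $t\le\frac12$, Jensen's inequality for the spectral measure of $w$ and part (a) give $\|L_K^tw\|_K^2\le\|w\|_\rho^{4t}\le(2\lambda_b)^{2t}$.
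\item If $\frac12<t\le1$, Jensen's inequality gives $\|L_K^tw\|_K^2\le\|L_Kw\|_K^{2t}\le(\lambda_b+\sqrt\tau)^{2t}$.
\item If $t>1$, the map $x\mapsto x^t$ is $t$-Lipschitz on $[0,1]$. Expanding in the two eigenbases gives $\|L_K^t-T_1^t\|_{\rm HS}\le t\|L_K-T_1\|_{\rm HS}$. Hence $\|L_K^tw\|_K\le\lambda_b^t+t\sqrt\tau$.
\end{itemize}
In each case $\lambda_b\|L_K^tw\|_K^2\le C(\lambda_b^{2s}+\varepsilon_b)$. Now apply (a) to $v=g-\Pi_bg$.
\end{proof}

The spaces $W_b$ are orthogonal only empirically. The resulting error is governed by
\[
\Delta_b=\sup\{\|(T_2-L_K)w\|_K:\ w\in W_b,\ \|w\|_{(2)}\le1\}.
\]
The next lemma shows that it is no larger than the variance of an estimator that uses all $N$ observations.

\begin{lemma}\label{lem:mis}
Condition on fold 1, assume $\Omega_1$, and fix $B\le B_*$. For $p\ge1$,
\[
\Big\|1_\Omega\sum_{b<B}\Delta_b^2\Big\|_p\le Cp^2\sum_{b<B}\hd_b/N .
\]
\end{lemma}

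\begin{proof}
Let $(e_{b,j})_{j\le\hd_b}$ be a $\rho$-orthonormal basis of the $\rho$-orthogonal complement of $V_b$ in $V_{b+1}$. It depends on fold 1 only. Put $\chi_b^2=\sum_j\|(T_2-L_K)e_{b,j}\|_K^2$.

On $\Omega$, take $w\in W_b$ with $\|w\|_{(2)}\le1$. Write $w=w'+w''$, where $w'$ is the $\rho$-orthogonal projection onto $V_b$. By Lemma \ref{lem:geo}(a), $\|w''\|_\rho^2\le\|w\|_\rho^2\le3$, $\|w\|_{[b]}\le C$ and $\|w'\|_{[b]}\le C\|w'\|_\rho$. Since $\langle w,w'\rangle_{(2)}=0$, \eqref{eq:event} gives
\[
\|w'\|_\rho^2=\langle w,w'\rangle_\rho-\langle w,w'\rangle_{(2)}\le C\sqrt{\tau/\lambda_b}\,\|w'\|_\rho .
\]
Expanding $w'$ and $w''$ in the bases above and using Cauchy--Schwarz, we get
\[
\Delta_b^2\le C\Big(\chi_b^2+\frac\tau{\lambda_b}\sum_{a<b}\chi_a^2\Big).
\]
As $\sum_{b<B_*}\tau/\lambda_b\le1$, it follows that $\sum_{b<B}\Delta_b^2\le C\sum_{b<B}\chi_b^2$.

The quantity $\chi_b$ is the norm of the centered average of $M$ i.i.d.\ copies of $(e_{b,j}(x)K_x)_j\in\cH_K^{\hd_b}$. This vector has second moment at most $\hd_b$. By Lemma \ref{lem:geo}(a), its squared norm is at most
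\[
\sum_je_{b,j}(x)^2\le\sup\{\|g\|_K^2:g\in V_{b+1},\ \|g\|_\rho\le1\}\le C/\lambda_b .
\]
For $\hd_b\ge1$, \eqref{eq:mom} and $M\lambda_b\ge1$ give $\|\chi_b^2\|_p\le Cp^2\hd_b/M$. For $\hd_b=0$ we have $\chi_b=0$. Minkowski's inequality and $M\ge N/9$ finish the proof.
\end{proof}

For $k=0$ and for each source with $h_k<\infty$, let $\theta_{b,k}=\int f^{(k)}\Phi_b\,d\rho$. Given folds 1 and 2, this is the mean of $y\Phi_b(x)$ in the remaining folds of sample $k$.

\begin{lemma}\label{lem:red}
On $\Omega$, for $b<B_*$ and $h_k<\infty$,
\begin{equation}\label{eq:bias}
|\theta_{b,k}-\theta_{b,0}|^2\le C\big(h_k^2\lambda_b^{2s_k}+\varepsilon_b+\Delta_b^2\big).
\end{equation}
Moreover, for all $B\le B_*$ and all vectors $a_b\in\mathbb R^{\hd_b}$,
\begin{equation}\label{eq:loss}
\Big\|\clip\Big(\sum_{b<B}a_b^\top\Phi_b\Big)-f^{(0)}\Big\|_\rho^2\le C\Big(\sum_{b<B}\big(|a_b-\theta_{b,0}|^2+\Delta_b^2\big)+\lambda_B^{2r}+\tau\Big).
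\end{equation}
\end{lemma}

\begin{proof}
For $g\in\cH_K$, let $\widetilde\theta_b(g)$ be the vector of $\langle\cdot,\cdot\rangle_{(2)}$ inner products of $g$ with the entries of $\Phi_b$. By the definition of $\Delta_b$,
\begin{equation}\label{eq:two}
\Big|\int g\Phi_b\,d\rho-\widetilde\theta_b(g)\Big|\le\Delta_b\|g\|_K .
\end{equation}
Since $W_b$ is empirically orthogonal to $V_b$, Bessel's inequality gives $|\widetilde\theta_b(g)|\le\|g-\Pi_bg\|_{(2)}$. Take $g=\delta^{(k)}$, and use Lemma \ref{lem:geo}(c) and $h_k\le H$. This proves \eqref{eq:bias}.

Let $P$ be the $\langle\cdot,\cdot\rangle_{(2)}$-orthogonal projection onto $V_B$, so that $Pf^{(0)}=\sum_{b<B}\widetilde\theta_b(f^{(0)})^\top\Phi_b$. With $v=f^{(0)}-\Pi_Bf^{(0)}$ we have $f^{(0)}-Pf^{(0)}=v-Pv$. Lemma \ref{lem:geo}(a) and (c) give
\[
\|f^{(0)}-Pf^{(0)}\|_\rho^2\le2\|v\|_\rho^2+6\|v\|_{(2)}^2\le C(\lambda_B^{2r}+\tau),
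\]
\[
\Big\|\sum_{b<B}a_b^\top\Phi_b-Pf^{(0)}\Big\|_\rho^2\le3\sum_{b<B}|a_b-\widetilde\theta_b(f^{(0)})|^2 .
\]
Combine these with \eqref{eq:two}. Clipping does not increase the error, because $\|f^{(0)}\|_\infty\le1$.
\end{proof}

\begin{lemma}\label{lem:noise}
Condition on folds 1 and 2, assume $\Omega$, and let $b<B_*$. Let $(x_i,y_i)$ be distinct observations outside these folds, from the target or from sources with $h_k<\infty$. Let $w_i\in[0,\bar w]$ be fixed weights with sum $1$, and let $\xi$ be $\sum_iw_iy_i\Phi_b(x_i)$ minus its mean. For a fixed orthogonal projection $P$ of rank $d$ and for $p\ge1$,
\begin{equation}\label{eq:n1}
E|P\xi|^2\le Cd\bar w,\qquad\big\||P\xi|^2\big\|_p\le C\big(pd\bar w+p^2\bar w^2/\lambda_b\big).
\end{equation}
For fixed unit vectors $u_1,\dots,u_J$, with $\kappa=\bar w\log(eJ)$,
\begin{equation}\label{eq:n2}
E\max_{j\le J}\langle\xi,u_j\rangle^2\le C\kappa(1+\kappa/\lambda_b).
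\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $u$, Lemma \ref{lem:geo}(a) gives $\|u^\top\Phi_b\|_\rho^2\le3$ and $\|u^\top\Phi_b\|_K^2\le10/\lambda_b$. Hence $E|P\Phi_b(x)|^2\le3d$ and $\sup_x|\Phi_b(x)|^2\le10/\lambda_b$. The regression functions involved are bounded by $1+H$, so $E[|y|^q\mid x]\le q!\,C^q$. Also $\sum_iw_i^q\le\bar w^{q-1}$. The moment condition of \eqref{eq:bern} therefore holds with $v^2=Cd\bar w$ and $a=C\bar w/\sqrt{\lambda_b}$. Its case $q=2$, together with independence, gives the first bound in \eqref{eq:n1}, and \eqref{eq:mom} gives the second. For \eqref{eq:n2}, use $E\max_jX_j\le J^{1/p}\max_j\|X_j\|_p$ with $p=\log(eJ)$ and $d=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}

The pools $A_b$ and the cutoff $B$ depend on fold 1 only. For $b<B$,
\[
\hd_b/N_{A_b}+\beta_b(A_b)=\psi_b(\hd_b)\le\lambda_b .
\]
In particular, $A_b$ contains only sources with $h_k<\infty$, and $\sum_{b<B}\hd_b/N\le\widehat\Psi$. If $B<B_*$ then $\lambda_B^{2r}=\psi_B(\hd_B)\le\widehat\Psi$, and otherwise $\lambda_B^{2r}\le8\tau$.

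Let $\xi_b$ be $\bar Y_{b,A_b}$ minus its mean given folds 1 and 2. That mean is a convex combination of the $\theta_{b,k}$ with $k\in\{0\}\cup A_b$. By Lemmas \ref{lem:red} and \ref{lem:geo}(b), on $\Omega$,
\[
\|\widehat f-f^{(0)}\|_\rho^2\le C(\Psi+\tau+X),\qquad X=1_\Omega\sum_{b<B}\big(|\xi_b|^2+\Delta_b^2\big).
\]
If $b<B$ and $\hd_b\ge1$, the weights in $\bar Y_{b,A_b}$ are at most $9/N_{A_b}\le9\lambda_b$. So \eqref{eq:n1} bounds the conditional $p$-norm of $|\xi_b|^2$ by $Cp^2\hd_b/N_{A_b}$. With Lemma \ref{lem:mis} and Minkowski's inequality, this gives $\|X\|_p\le Cp^2\Psi$ for all $p\ge1$.

Off $\Omega$ the squared error is at most $4$. The case $p=1$ and Lemma \ref{lem:event} give the bound in expectation. Markov's inequality with $p=\log(e/\eta)$ gives $P(X>eCp^2\Psi)\le\eta$, and hence the bound in probability. \qed

\section{Proof of Theorem \ref{thm:adapt}}

\paragraph{Step 1: nearest-point selection.}
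Let $\widehat z$ be the point of a finite set $\cC$ nearest to $\theta+\xi$. Let $\zeta$ be the maximum of $|\langle\xi,z-z'\rangle|/|z-z'|$ over distinct $z,z'\in\cC$, with $\zeta=0$ if $|\cC|=1$. For $z\in\cC$,
\[
|\widehat z-\theta|^2-|z-\theta|^2\le2\langle\xi,\widehat z-z\rangle\le2\zeta\big(|\widehat z-\theta|+|z-\theta|\big).
\]
Therefore
\begin{equation}\label{eq:near}
|\widehat z-\theta|\le\min_{z\in\cC}|z-\theta|+2\zeta .
\end{equation}
The leading constant $1$ is what allows this bound to be iterated.

\paragraph{Step 2: a reference cutoff.}
Let $B$ be the first $b$ for which one of the following holds: $b=\bar B$; $\lambda_b<R/n_0$; or the inner minimum in $\psi_b^+(\hd_b)$ exceeds $\lambda_b^{2r}$. Then $B$ depends on fold 1 only, and
\begin{equation}\label{eq:cut}
B\le\lceil\log_2n_0\rceil,\qquad\sum_{b<B}\hd_b/N\le\widehat\Psi^+,\qquad\lambda_B^{2r}\le\widehat\Psi^++8\tau_0+R/n_0 .
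\end{equation}
In Steps 3 and 4 we condition on folds 1 and 2 and assume $\Omega$. Fix $b<B$ with $\hd_b\ge1$, and write
\[
\theta=\theta_{b,0},\qquad\Gamma=\psi_b^+(\hd_b)+\varepsilon_b+\Delta_b^2 .
\]

\paragraph{Step 3: the final list contains a good candidate.}
We claim that
\begin{equation}\label{eq:list}
E\min\big\{|z-\theta|^2:z\in\cS_0\cup\{0,\bar Y_{b,\emptyset}\}\big\}\le C\Gamma .
\end{equation}
Let $A$ attain the inner minimum in $\psi_b^+(\hd_b)$. Since $b<B$,
\[
(\hd_b+|A|R^4)/N_A+\beta_b(A)=\psi_b^+(\hd_b)\le\lambda_b .
\]
If $n_A\le n_0$, then \eqref{eq:n1} gives $E|\bar Y_{b,\emptyset}-\theta|^2\le C\hd_b/n_0\le2C\hd_b/N_A$, and the claim follows. So let $n_A>n_0$, and put $\nu=n_A/(2|A|)$. Then
\begin{equation}\label{eq:nu}
R^4/\nu\le4|A|R^4/N_A\le4\psi_b^+(\hd_b)\le4\lambda_b .
\end{equation}
If $\nu<5R$, then \eqref{eq:nu} gives $\Gamma\ge1/20$. The candidate $0$ then proves the claim, because $|\theta|^2\le3\|f^{(0)}\|_\rho^2\le3$. From now on let $\nu\ge5R$.

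Put $\gamma=\max_{k\in A}|\theta_{b,k}-\theta|$. By \eqref{eq:bias} and \eqref{eq:n1},
\begin{equation}\label{eq:start}
\gamma^2+E|\bar Y_{b,A}-\theta|^2\le C\Gamma .
\end{equation}

\emph{A chain of good juries.} Give source $k\in A$ exactly $\lfloor n_k/\nu\rfloor$ tokens. A source with a token is eligible, and there are at least $n_A/\nu-|A|=|A|$ tokens. Let $\ell_0=\lfloor\log_2|A|\rfloor\le R-1$, and let $I_{\ell_0}$ be any set of $2^{\ell_0}$ tokens. We construct $I_{\ell_0}\supset\dots\supset I_0$ with $|I_\ell|=2^\ell$. Write $\bar\theta_\ell$ for the average of $\theta_{b,k}$ over the tokens of $I_\ell$, so that $|\bar\theta_\ell-\theta|\le\gamma$.

Given $I_{\ell+1}$, split it into $2^\ell$ pairs and keep one token from each pair independently at random. The average over the kept tokens differs from $\bar\theta_{\ell+1}$ by the mean of $2^\ell$ independent centered vectors of norm at most $\gamma$. This difference has second moment at most $2^{-\ell}\gamma^2$. Hence some choice of $I_\ell$ satisfies
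\begin{equation}\label{eq:half}
|\bar\theta_\ell-\bar\theta_{\ell+1}|\le2^{-\ell/2}\gamma .
\end{equation}
Fix such choices. They are deterministic given folds 1 and 2.

\emph{Following the chain.} The tokens of $I_\ell$ form one of the juries of round $\ell$. Let $z_\ell\in\cS_\ell$ be its selection, and let $\zeta_\ell$ be the corresponding quantity in \eqref{eq:near}, with center $\bar\theta_\ell$. We have $\bar Y_{b,A}\in\cC_{\ell_0}$, and $z_{\ell+1}\in\cC_\ell$ for $\ell<\ell_0$. So \eqref{eq:near} and \eqref{eq:half} give
\begin{align*}
|z_{\ell_0}-\bar\theta_{\ell_0}|&\le|\bar Y_{b,A}-\theta|+\gamma+2\zeta_{\ell_0},\\
|z_\ell-\bar\theta_\ell|&\le|z_{\ell+1}-\bar\theta_{\ell+1}|+2^{-\ell/2}\gamma+2\zeta_\ell\qquad(\ell<\ell_0).
\end{align*}
Since $\sum_{\ell\ge0}2^{-\ell/2}<4$,
\begin{equation}\label{eq:chain}
|z_0-\theta|\le|\bar Y_{b,A}-\theta|+6\gamma+2\sum_{\ell\le\ell_0}\zeta_\ell .
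\end{equation}

\emph{The noise of a jury.} The list $\cC_\ell$ depends only on fold 3 and on the pieces with index greater than $\ell$. It is therefore independent of the pieces with index $\ell$. Its size is at most $2m^{2^{\ell+1}}$, so $\log(e|\cC_\ell|^2)\le C2^\ell R$. In the average used by jury $I_\ell$, an observation from source $k$ has weight at most
\[
\frac{n_k/\nu}{2^\ell}\cdot\frac{10R}{n_k}=\frac{10R}{2^\ell\nu}.
\]
Apply \eqref{eq:n2} conditionally on $\cC_\ell$. Here $\kappa\le CR^2/\nu\le C\lambda_b$ by \eqref{eq:nu}, so $E\zeta_\ell^2\le CR^2/\nu$. There are at most $R$ rounds, and so
\[
E\Big(\sum_{\ell\le\ell_0}\zeta_\ell\Big)^2\le CR^4/\nu\le C\Gamma .
\]
Together with \eqref{eq:start} and \eqref{eq:chain}, this proves \eqref{eq:list}.

\paragraph{Step 4: the target step.}
The final list has at most $m+2$ points and is independent of $Z_{b,0}$. Apply \eqref{eq:near} and \eqref{eq:n2} with $\bar w=9/n_0$, and use $\lambda_b\ge R/n_0$. This gives
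\[
E|\widehat\theta_b-\theta_{b,0}|^2\le C(\Gamma+R/n_0).
\]
Now sum over $b<B$ and remove the conditioning. By \eqref{eq:loss}, \eqref{eq:cut} and Lemmas \ref{lem:event}, \ref{lem:geo}(b) and \ref{lem:mis},
\begin{equation}\label{eq:gB}
E\|g_B-f^{(0)}\|_\rho^2\le C\big(\Psi^++\tau_0+R\log n_0/n_0\big).
\end{equation}
Also $\tau_0\le C\log n_0/n_0$, because $M\ge n_0'\ge n_0/9$ and $\log(ex)/x$ decreases on $[1,\infty)$.

\paragraph{Step 5: the truncation step.}
Condition on everything except the target's fold 5. For a candidate $g$, let $e_g=\|g-f^{(0)}\|_\rho$. The excess loss $(y-g(x))^2-(y-f^{(0)}(x))^2$ has mean $e_g^2$ and second moment at most $4(1+\sigma^2)e_g^2$. Divide the absolute deviation of its empirical mean by $e_g$, with $0/0=0$, and let $W$ be the maximum of these ratios over the $\bar B+1$ candidates. Then $EW^2\le C(\bar B+1)/n_0\le C\log n_0/n_0$.

The selected function satisfies $e_{\widehat f_a}^2-e_{g_B}^2\le W(e_{\widehat f_a}+e_{g_B})$, so $e_{\widehat f_a}\le e_{g_B}+W$. With \eqref{eq:gB}, this proves \eqref{eq:ad1}.

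\paragraph{Step 6: the remaining claims.}
Bands with $\lambda_b<1/n_0$ contribute at most $2/n_0$ to $\Psi^+$. There are at most $1+\log_2n_0$ other bands. Any pool with $\beta_b(A)<\infty$ has $|A|/N_A\le\min\{m/n_0,1/n_{\min}\}$. Hence $\psi_b^+\le\psi_b+R^4\min\{m/n_0,1/n_{\min}\}$, and \eqref{eq:ad2} follows.

For $\widehat f_{\rm lin}$, let $P$ be the projection in Remark \ref{rem:lin}. It has rank at most $m+1$ and, given folds 1 and 2, is independent of $Z_{b,0}$. Its range contains every $\bar Y_{b,A}$. Thus
\[
|\widehat\theta_b-\theta_{b,0}|^2\le|\bar Y_{b,A_b}-\theta_{b,0}|^2+|P(Z_{b,0}-\theta_{b,0})|^2,
\]
where $A_b$ is the pool chosen by BP. On $\Omega$, the last term has conditional mean at most $C(m+1)/n_0$, by the first bound in \eqref{eq:n1}. Take as reference cutoff the smaller of $\bar B$ and the cutoff of BP. The proof of Theorem \ref{thm:up} then gives $E\|g_B-f^{(0)}\|_\rho^2\le C(\Psi+m\log n_0/n_0)$, and Step 5 applies unchanged. \qed

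\section{Proofs of the corollary and the propositions}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Put $S(n,h)=\sum_b\min\{d_b/n,\,h^2\lambda_b,\,\lambda_b^{2r}\}$.

\emph{Reduction to $S$.} In \eqref{eq:Psi} it suffices to consider the pools $[k]$. Fix $b$, and let $x_k=d_b/N_{[k]}$ and $y_k=h_k^2\lambda_b$, with $y_0=0$. Since $x_k$ is nonincreasing and $y_k$ is nondecreasing,
\[
\min_{0\le k\le m}\max(x_k,y_k)=\max_{0\le k\le m}\min(x_k,y_{k+1}).
\]
Monotonicity gives ``$\ge$'', and the first $k$ with $x_k\le y_{k+1}$ gives ``$\le$''. Therefore
\[
\max_kS(N_{[k]},h_{k+1})\le\Psi\le2\sum_kS(N_{[k]},h_{k+1}).
\]
Using only the pools $\emptyset$ and $\cA_h$ also gives $\Psi\le S(N_{\cA_h},\infty)+S(n_0,h)$.

(i) We have $d_b\le3\mathcal N(\lambda_b)\le3Q\lambda_b^{-\alpha}$. Splitting the sum at any $\lambda>0$ gives
\[
S(n,h)\lesssim\lambda^{-\alpha}/n+\min\{h^2\lambda,\lambda^{2r}\}.
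\]
Take $\lambda=(nh^2)^{-1/(1+\alpha)}$ or $\lambda=n^{-1/(2r+\alpha)}$, and note also that $S(n,h)\le2h^2$. This shows $S(n,h)\lesssim\varrho(n,h)$. Finally, $\tau_0\lesssim\varrho(N,\infty)\le\varrho(N_{\cA_h},\infty)$.

(ii) The bands that contain $\mu_1,\dots,\mu_J$ give $S(n,h)\ge\min\{J/n,\,h^2\mu_J,\,\mu_J^{2r}\}$. Let $\varrho=\varrho(n,h)>0$ and $J=\lceil n\varrho\rceil$, so that $J/n\ge\varrho$. If $J=1$, the other two terms are $\gtrsim\min\{h^2,1\}\ge\varrho$. Otherwise $J\le2n\varrho$, so $\mu_J\gtrsim(n\varrho)^{-1/\alpha}$. The definition of $\varrho$ gives $h^2(n\varrho)^{-1/\alpha}\ge\varrho$ and $(n\varrho)^{-2r/\alpha}\ge\varrho$. Hence $S(n,h)\gtrsim\varrho(n,h)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Here $\mu_j=(\pi(j-\frac12))^{-2}$. The three terms in Corollary \ref{cor:poly} have orders $n^{-14/15}$, $n^{-14/15}$ and $n^{-4/3}$, so $\Psi\asymp n^{-14/15}$. For $h<h_2$, the first term of $U(h)$ is at least $(n_0+n_1)^{-2/3}\asymp n^{-4/5}$. For $h\ge h_2$, the second term is at least $n^{-4/5}$. The choice $h=h_2$ attains this order.

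For the lower bound, let $D=\lceil n^{1/5}\rceil$ and $D'=\lceil n^{2/5}\rceil$, and put
\[
u=\sqrt{c_0/n}\sum_{j\le D}\omega_j\varphi_j,\qquad v=\sqrt{c_0/n_1}\sum_{D<j\le D+D'}\omega_j\varphi_j .
\]
Take $f^{(0)}=f^{(1)}=u+v$, $f^{(2)}=v$ and $N(0,\sigma^2)$ noise. We have $\|u\|_K^2\le Cc_0n^{-2/5}$ and $\|v\|_K^2\le Cc_0$. So these laws lie in $\cP$ for a small constant $c_0\le\sigma^2/8$. The norms $\|\delta^{(k)}\|_K$ do not depend on the signs, so knowing them does not help in choosing the pool $A$.

\emph{Case $2\notin A$.} Flipping a sign of $v$ affects at most $2n_1$ of the observations used. The divergence is at most $\frac12$, and \eqref{eq:assouad} gives risk at least $c_0D'/(4n_1)\asymp n^{-4/5}$.

\emph{Case $2\in A$.} Flipping a sign of $u$ changes the law of the target sample by at most $\frac12$ in total variation. We show that it changes the law of the pooled sample by $o(1)$. Then \eqref{eq:assouad} gives risk at least $(\frac14-o(1))c_0D/n\asymp n^{-4/5}$.

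For $A=\{2\}$ the pooled sample does not depend on $u$. For $A=\{1,2\}$, let $P_k$ be the law of one observation from source $k$. Let $F$ be the law of the pooled sample in uniformly random order, and let $F'=P_2^{\otimes(n_1+n_2)}$, which does not depend on $u$. Since $\|u\|_\infty\le1$,
\[
\kappa:=\chi^2(P_1\|P_2)=\int e^{u^2/\sigma^2}d\rho-1\le C\|u\|_\rho^2\le Cn^{-4/5}.
\]
Let $I$ and $I'$ be independent uniform subsets of $[n_1+n_2]$ of size $n_1$. A fixed set $J$ lies in $I'$ with probability at most $(n_1/n_2)^{|J|}$. Therefore
\[
1+\chi^2(F\|F')=E(1+\kappa)^{|I\cap I'|}=E\sum_{J\subseteq I}\kappa^{|J|}1\{J\subseteq I'\}\le(1+\kappa n_1/n_2)^{n_1}\le\exp(Cn^{-2/5}).
\]
So $F$ is within $o(1)$ of $F'$ in total variation, uniformly in the signs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
Let $c_0=\min\{1,\sigma^2/4\}$. The $2^d\le m$ functions $\sqrt{c_0/n_0}\sum_{j\le d}\omega_j\varphi_j$ lie in $\cB_r(1)$. Assign them, once and for all, to the first $2^d$ sources, and give the other sources the function $0$. Use $N(0,\sigma^2)$ noise and let the target be any one of the $2^d$ functions. Each resulting law lies in some $\cP^{(k)}$. The source data do not depend on the signs of the target, and flipping one sign has divergence $2c_0/\sigma^2\le\frac12$. By \eqref{eq:assouad}, the risk is at least $c_0d/(4n_0)$.
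\end{proof}

\end{document}
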